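\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\title{Separating Proper from Improper Hardness of Learning\\ for Mixed Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average-case hardness of learning (AHL) mixed quantum states is equivalent to the existence of inefficiently verifiable one-way state generators (IV-OWSGs). This equivalence concerns proper learners, which must name a state in the given class. For classically samplable distributions, dropping this requirement makes no difference to the existence of hard classes.

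We show that for quantum states it does make a difference, relative to oracles given by quantum channels. Relative to our first oracle, AHL holds with essentially optimal parameters, and IV-OWSGs, EFI pairs and one-way puzzles exist. Yet \emph{every} efficiently generatable mixed state can be learned in polynomial time by a learner that may output any circuit. Relative to our second oracle, pseudorandom unitaries also exist and are available coherently. Yet every efficiently generatable fully separable state, and in particular every quantumly samplable distribution, can be learned in the same sense.
\end{abstract}

\section{Introduction}

A learning problem can be hard for two reasons. It may be hard to build any model of the data, or it may only be hard to express a model in a prescribed format. A \emph{proper} learner must return a member of the class being learned, so it faces both difficulties. An \emph{improper} learner may return any efficient model, so it faces only the first. Classical cryptography does not separate the two: for efficiently samplable distributions, each kind of average-case hardness is equivalent to the existence of one-way functions~\cite{KMR,HN,HHM}.

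The known quantum equivalences all concern proper learning. The average-case hardness of learning (AHL) pure states is equivalent to pure one-way state generators (OWSGs)~\cite{HH,FGSY}, and that of quantumly samplable distributions is equivalent to one-way puzzles~\cite{HHM}. Cojocaru and Lewis~\cite{CL} proved that AHL for mixed states is equivalent to inefficiently verifiable OWSGs (IV-OWSGs). Their reduction submits the learner's output to the verifier as a key, so it uses the format of that output in an essential way. This suggests the following question.
\begin{center}
\emph{Can AHL, and the cryptography equivalent to it, survive in a world where\\ anyone can learn to reproduce any efficiently generatable mixed state?}
\end{center}
Improper learning is set aside in~\cite{CL}. Hiroka and Hsieh remark that they do not know how to derive its hardness from EFI pairs~\cite[Remark 5.4]{HH}. Hiroka, Hsieh and Morimae make the same remark about one-way puzzles and distributions~\cite[Section 1.2]{HHM}. Such hardness does follow from pseudorandom functions~\cite{KMR} and, for highly entangled states, from pseudorandom states~\cite{ZLK}. As far as we know, no obstacle to the missing implications had been found. The separations in~\cite{BMM,GZ}, including the SWAP oracle used in~\cite{CL}, keep EFI pairs while removing OWSGs, but they provide no learner for mixed states.

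In this work, we answer the question affirmatively relative to an oracle. We also show that, for unentangled states, an efficient improper learner can coexist even with pseudorandom unitaries.

\subsection{Problem Definition and Results}

A \emph{class} is a family of states $\{\xi_k\}$ prepared by a uniform QPT algorithm from $1^\lambda$ and a label $k$. The label length and the number of qubits are polynomial in $\lambda$, and we allow them to differ.

\begin{definition}[AHL~\cite{HH,CL}]
A class is \emph{$(\epsilon,\delta)$-hard-to-learn} if, for some efficiently samplable distribution of $k$, every QPT algorithm given polynomially many copies of $\xi_k$ finds a label $k'$ with $\dtr(\xi_k,\xi_{k'})\le\epsilon$ with probability at most $\delta$, for all large $\lambda$.
\end{definition}

\begin{definition}[Improper learnability]
A class is \emph{improperly learnable} if for every polynomial $q$ there is a uniform QPT algorithm with the following property. For all large $\lambda$ and \emph{every} label $k$, given polynomially many copies of $\xi_k$, it outputs with probability at least $1-2^{-\lambda}$ the classical description of a circuit whose output is within trace distance $1/q(\lambda)$ of $\xi_k$.
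\end{definition}

Our oracles are fixed, stateless families of quantum channels, as in~\cite{BNY}. State generators, learners, hypothesis circuits and adversaries all have access to the same oracle. In particular, we must learn states whose preparation calls the learner.

\begin{theorem}[AHL without hardness of improper learning]\label{thm:all}
There is an oracle $\cO_1$ relative to which the following hold.
\begin{enumerate}
\item Some class of diagonal states with $\lambda$-bit labels is $(\epsilon,2^{1-\lambda})$-hard-to-learn for every $\epsilon<1$. Moreover, IV-OWSGs, one-way puzzles and EFI pairs exist. All of this holds against adversaries with oracle-dependent quantum advice.
\item Every class of mixed states is improperly learnable.
\end{enumerate}
\end{theorem}

Guessing the label succeeds with probability $2^{-\lambda}$, so the hardness is optimal up to a factor of two.

The primitives in Theorem~\ref{thm:all} come from a sampler whose purification is unavailable, and one might suspect that this alone causes the separation. Our second result supplies a much stronger primitive as a unitary, at the price of restricting the states to be learned.

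\begin{definition}[Simple mixtures]\label{def:simple}
Call an $n$-qubit state \emph{elementary} if it is obtained from $|0^{2n}\rangle$ by applying at most $n$ arbitrary two-qubit unitaries and discarding the last $n$ qubits. Let $\cK_n$ be the convex hull of the elementary states. A class consists of \emph{simple mixtures} if, for some polynomial $n(\lambda)$, its states lie in $\cK_n$ after padding with $|0\rangle$'s.
\end{definition}

Examples include all fully separable states, all mixtures of stabilizer states, and all mixtures of matrix product states of polynomial bond dimension. Only the output state is restricted. Its mixing weights may depend on the oracle, and its generator may use the oracle in any way.

\begin{theorem}[Separation in the presence of pseudorandom unitaries]\label{thm:pru}
There is an oracle $\cO_2$ relative to which the following hold.
\begin{enumerate}
\item Item 1 of Theorem~\ref{thm:all} holds. In addition, pseudorandom unitaries (PRUs) exist, secure against adversaries with classical advice. They are implemented by a unitary part of $\cO_2$, whose inverse, conjugate, transpose and controlled versions are all available.
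\item Every class of simple mixtures is improperly learnable.
\end{enumerate}
\end{theorem}

\begin{corollary}
No proof that remains valid relative to channel oracles can derive
\begin{enumerate}
\item hardness of improperly learning mixed states, even in the worst case, from AHL, IV-OWSGs, EFI pairs or one-way puzzles; or
\item hardness of improperly learning separable states or quantumly samplable distributions, even in the worst case, from PRUs.
\end{enumerate}
\end{corollary}

This gives a barrier to both of the implications left open in~\cite{HH,HHM}. The two theorems cannot be merged, because PRUs yield pseudorandom states, which are not improperly learnable~\cite{ZLK}. Nor can PRUs be replaced by quantum-secure one-way functions in Theorem~\ref{thm:pru}, by the argument of~\cite{KMR}.

We do not obtain a fully unitary separation. In both theorems the learner and its hypothesis use non-unitary oracle gates, so reductions that purify or invert them are not ruled out. Theorem~\ref{thm:all} also does not cover constructions that purify the generator of the primitive. See~\cite{GZ} for a discussion of these distinctions.

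We now describe the main ideas of the proofs.

\paragraph{Encrypting the hypothesis.}
The hardness comes from a gate that encrypts a bit $b$ as $(y,H(y)\oplus b)$, where $H$ is a hidden random function and $y$ is fresh randomness. A natural attempt is to add two more gates. The first runs hypothesis selection~\cite{BO}, the tool behind the verifier of~\cite{CL}, and encrypts the circuit it selects. The second decrypts a circuit and runs it.

This attempt can leak. Consider a state that usually equals an encryption of $b$, but with small inverse-polynomial probability reveals $b$. An adversary holding only encryptions of $b$ has convincing training data for this state. If hypothesis selection returns it, the adversary can run the hypothesis until $b$ appears. In general, the learner has a fixed inverse-polynomial accuracy, while the adversary can examine the hypothesis at any inverse-polynomial accuracy.

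\paragraph{Removing the leak.}
We learn the state twice. A public learner, which does not know $H$, finds an approximation $\beta$ to the average of the state over $H$. A secret learner approximates the actual state. We then apply a gentle channel to the secret hypothesis, chosen so that its average over $H$ becomes \emph{exactly} $\beta$. The result is statistically close to the target. It is also indistinguishable from $\beta$, with exponentially small error, whichever hypothesis the secret learner chose.

One such correction is not enough, because there is a function $H_j$ for every length $j$, and larger adversaries can recover more of them. We therefore learn the entire sequence of conditional averages of the state and compose one correction for each $j$.

\paragraph{Adding Haar random unitaries.}
An adversary with Haar random unitaries performs tests that depend on the oracle, but only in a Lipschitz way. We show that such tests cannot distinguish an efficiently generated simple mixture from its average. The proof replaces the mixture by a short list of samples, following Maurey's empirical method~\cite{Pis}, and takes a union bound over all lists.

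Several ingredients are borrowed. Treating small oracle components as known and large ones as concentrated follows Kretschmer~\cite{Kre}, as does the final step of the PRU proof. Hidden random sets and functions are a standard source of EFI pairs~\cite{BMM}. Defining an oracle by recursion on circuit size is also standard; see~\cite{Man} for a recent example. The gentle channel is built from an operator of Datta and Renner~\cite{DR}.

\subsection*{Organization}
Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:oracle} defines the oracles. Section~\ref{sec:sim} shows that their secret parts can be simulated. Section~\ref{sec:hard} deduces the first item of each theorem, and Section~\ref{sec:easy} deduces the second.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base two. We write $\|\cdot\|$ for the operator norm and $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The adjoint $\Phi^\dagger$ of a channel does not increase the operator norm, even when tensored with the identity on a reference register. We leave such identities implicit. For Hermitian operators $T$ on $A\otimes R$ and $\Delta$ on $A$, put
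\[
T[\Delta]=\tr_A\big(T(\Delta\otimes I)\big).
\]
This is a Hermitian operator on $R$ of norm at most $\|T\|\,\|\Delta\|_1$.

\subsection{Cryptographic Tools and Definitions}

An \emph{IV-OWSG}~\cite{MMWY} consists of a QPT key generator, a class $\{\xi_k\}$, and an unbounded verifier. The verifier accepts $(k,\xi_k)$ except with negligible probability. No QPT adversary with polynomially many copies of $\xi_k$ can produce $k'$ such that $(k',\xi_k)$ is accepted with non-negligible probability.

A \emph{one-way puzzle}~\cite{KT} is a QPT sampler of classical key--puzzle pairs, together with an unbounded verifier that accepts them except with negligible probability. Given the puzzle, no QPT adversary finds an accepted key with non-negligible probability.

An \emph{EFI pair}~\cite{BCQ} is a pair of efficiently generatable states that are statistically far and computationally indistinguishable. A \emph{PRU}~\cite{JLS} is an efficiently implementable keyed family of unitaries such that query access to a random member is computationally indistinguishable from query access to a Haar random unitary.

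\subsection{Quantum Learning Theory}

\begin{theorem}[Shadow tomography~\cite{Aar}]\label{thm:shadow}
Let $P_1,\dots,P_K$ be projectors on $n$ qubits. There is a measurement on $\mathrm{poly}(n,\log K,1/\theta,\log(1/\eta))$ copies of an unknown state $\rho$ that, with probability at least $1-\eta$, estimates every $\tr(P_i\rho)$ to within $\theta$.
\end{theorem}

The next lemma provides our corrections. The operator $G$ and its analysis come from~\cite{DR}; we include the proof for completeness.

\begin{lemma}[Gentle correction]\label{lem:correct}
For any states $\alpha,\beta$ on the same space, there is a channel $\Lambda$ with a Kraus operator $G$ such that
\[
\Lambda(\alpha)=\beta
\qquad\text{and}\qquad
\operatorname{Re}\tr(G\alpha)\ge1-\dtr(\alpha,\beta).
\]
Moreover, every state $\sigma$ satisfies $\dtr(\Lambda(\sigma),\sigma)\le\sqrt{2-2\operatorname{Re}\tr(G\sigma)}$.
\end{lemma}

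\begin{proof}
Let $B=\beta+(\alpha-\beta)_+$, so that $\alpha\le B$, $\beta\le B$ and $\tr B=1+\dtr(\alpha,\beta)$. Put $G=\beta^{1/2}B^{-1/2}$, taking the inverse on the support. Then $G^\dagger G\le I$ and $G\alpha G^\dagger\le GBG^\dagger=\beta$. Let $\nu$ be the state proportional to $\beta-G\alpha G^\dagger$, or $\nu=\beta$ if this operator vanishes. The channel
\[
\Lambda(\sigma)=G\sigma G^\dagger+\tr\big((I-G^\dagger G)\sigma\big)\,\nu
\]
maps $\alpha$ to $\beta$. Since $\bar G=(G+G^\dagger)/2\le I$ and $B^{1/2}\ge\beta^{1/2}$, we have
\[
\tr\big((I-\bar G)\alpha\big)\le\tr\big((I-\bar G)B\big)
=\tr B-\tr(\beta^{1/2}B^{1/2})\le\dtr(\alpha,\beta).
\]
Finally, a purification $\psi$ of $\sigma$ satisfies $\langle\psi|\Lambda(\psi)|\psi\rangle\ge|\tr(G\sigma)|^2$. Hence
$\dtr(\Lambda(\sigma),\sigma)^2\le1-|\tr(G\sigma)|^2\le2-2\operatorname{Re}\tr(G\sigma)$.
\end{proof}

\subsection{Concentration}

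\begin{theorem}[Matrix Hoeffding; Theorem 1.3 in~\cite{Tro}]\label{thm:hoeffding}
Let $X_1,\dots,X_m$ be independent Hermitian $D\times D$ matrices of mean zero and norm at most one. Then $\Pr[\|\frac1m\sum_iX_i\|\ge t]\le2De^{-mt^2/8}$.
\end{theorem}

\begin{theorem}[Theorem 5.17 in~\cite{Mec}]\label{thm:haar}
Let $f$ be a real function of finitely many independent Haar random unitaries, each of dimension at least $D$. If $f$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics, then $\Pr[f\ge\E f+t]\le e^{-(D-2)t^2/(24L^2)}$.
\end{theorem}

Integrating the tails bounds the $L^p$ norms of these two deviations by $O(\sqrt{(p+\log D)/m})$ and, for $D\ge4$, by $O(L\sqrt{p/D})$.

Throughout the paper we use the parameters
\[
\gamma_j=2^{-j/10},\qquad M_j=2^{j/100},\qquad p_j=2^{j/2}.
\]
For a random operator or scalar $X$, let $\|X\|_{(j)}=(\E\|X\|^{p_j})^{1/p_j}$. This norm is nondecreasing in $j$, and conditional expectations do not increase it. Bounding a maximum by a sum, and applying Markov's inequality, gives
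\begin{align}
\Big\|\max_{i\le K}\|X_i\|\Big\|_{(j)}&\le2\max_{i\le K}\|X_i\|_{(j)}
&&\text{if }K\le2^{p_j},\label{eq:max}\\
\Pr\big[\|X\|>2B\big]&\le2^{-p_j}
&&\text{if }\|X\|_{(j)}\le B.\label{eq:markov}
\end{align}

\section{The Oracles}\label{sec:oracle}

We define both oracles at once. Each is determined by a sequence $\omega=(\omega_1,\omega_2,\dots)$ of independent random variables, and we will show that almost every $\omega$ works.
\begin{itemize}
\item For $\cO_1$, $\omega_j$ is a uniformly random function $H_j:\{0,1\}^j\to\{0,1\}$.
\item For $\cO_2$, $\omega_j$ consists of such an $H_j$ and independent Haar random $j$-qubit unitaries $U_{j,k}$, one for each $k\in\{0,1\}^j$.
\end{itemize}
Let $\E_j$ denote expectation conditioned on $\omega_{\le j}=(\omega_1,\dots,\omega_j)$. All choices below, such as maximizers and eigenvectors, are made measurably.

Put $\ell=\ell(n)=\lceil200\log n\rceil$. Fix a large absolute constant $j_*$, and then a large constant $n_0$ such that $j_*\le\ell(n)<n$ for $n\ge n_0$. From now on, $j\ge j_*$ and $n\ge n_0$. Note that
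\begin{equation}\label{eq:params}
\gamma_j\le n^{-20},\qquad M_j\ge n^2,\qquad p_j\ge n^{100}
\qquad\text{for }j\ge\ell(n).
\end{equation}

\paragraph{Circuits.}
The ordinary gates are a finite universal set, preparation of $|0\rangle$, and discarding a qubit. Each has cost one. Each oracle gate has a cost that is at least, and at most polynomial in, its number of input or output qubits. The \emph{size} of a circuit is its total cost, so QPT algorithms are uniform families of polynomial-size circuits.

\paragraph{Basic gates.}
For $i\ge1$, the gate $\Enc_i$ measures its input qubit to get a bit $b$, samples $y\in\{0,1\}^i$ uniformly, and outputs $(y,H_i(y)\oplus b)$. It costs $i+1$. The oracle $\cO_2$ also contains
$\cU_i=\sum_k|k\rangle\langle k|\otimes U_{i,k}$,
together with its inverse, conjugate, transpose and their controlled versions. These cost $2i+1$, and we call all of them $\cU_i$ gates.

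\paragraph{Conditional averages.}
The remaining gates are $\Learn_n$ and $\Gen_n$. They cost $n^c$ for a sufficiently large constant $c\ge5$, and they depend only on $\omega_{\le n}$. We define them by recursion on $n$.

Encode the input-free circuits of size at most $n$ by strings $x\in\{0,1\}^{n^2}$, with unused strings denoting the empty circuit. Let $\rho_x$ be the output of $x$, padded with $|0\rangle$'s to $n$ qubits. The circuit $x$ can contain $\Learn_m$ or $\Gen_m$ only if $m^c\le n$. Thus $\rho_x$ is already defined and depends only on $\omega_{\le n}$. For $\ell\le j\le n$, put
\[
\rho_{x,j}=\E_j\,\rho_x,\qquad\text{so that }\rho_{x,n}=\rho_x.
\]
Let $\cP_j$ be the list, indexed by pairs $(x,x')$, of projectors onto the positive part of $\rho_{x,j}-\rho_{x',j}$.

For $\cO_2$, call $x$ \emph{admissible at level $j$} if $\|\rho_{x,j}-\tau\|_1\le n^2\gamma_j$ for some $\tau\in\cK_n$. For $\cO_1$, every $x$ is admissible at every level. Both $\cP_j$ and admissibility at level $j$ depend only on $\omega_{\le j}$.

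\begin{definition}[The gate $\Learn_n$]
The input consists of one block of $t$ registers of $n$ qubits for each $j=\ell,\dots,n$. Here $t=\mathrm{poly}(n)$ is given by Theorem~\ref{thm:shadow} with $K=2^{2n^2}$, $\theta=n^{-10}$ and $\eta=2^{-2n}$.
\begin{enumerate}
\item For each $j$, run shadow tomography for $\cP_j$ on block $j$ to obtain estimates $e(P)$. Let $x_j$ minimize $\max_{P\in\cP_j}|e(P)-\tr(P\rho_{x_j,j})|$.
\item For each $j$, encrypt every bit of $x_j$ with $\Enc_j$. Output the list $h$ of all ciphertexts and discard everything else.
\end{enumerate}
\end{definition}

\begin{definition}[The gate $\Gen_n$]
Measure the input to obtain a string $h$, and decrypt it using $H_\ell,\dots,H_n$ to obtain $\vec x=(x_\ell,\dots,x_n)$. For $\ell\le j<n$, let $\Lambda_j$ and $G_j$ be given by Lemma~\ref{lem:correct} with $\alpha=\rho_{x_{j+1},j}$ and $\beta=\rho_{x_j,j}$, so that
\begin{equation}\label{eq:exact}
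\Lambda_j(\rho_{x_{j+1},j})=\rho_{x_j,j}.
\end{equation}
Let $\Gamma_j=\Lambda_j$ if $x_{j+1}$ is admissible at level $j+1$. Otherwise, let $\Gamma_j$ discard its input and output $\rho_{x_j,j}$. Define
\[
\sigma_n=\rho_{x_n},\qquad\sigma_j=\Gamma_j(\sigma_{j+1}),
\]
and output $\sigma_\ell$.
\end{definition}

For fixed $\vec x$, the channel $\Lambda_j$ and the operator $G_j$ depend only on $\omega_{\le j}$, while $\Gamma_j$ depends only on $\omega_{\le j+1}$.

\section{Simulating the Oracles}\label{sec:sim}

In this section, we show that small circuits cannot notice the functions $H_i$ with $i>j$, even through $\Learn$ and $\Gen$. This will give both the security of the primitives and the correctness of the learner.

\begin{definition}[Idealization]
For a circuit $\Phi$ of size at most $M_j$, obtain $\Phi^{[j]}$ by making the following replacements.
\begin{itemize}
\item For $i>j$, the gate $\Enc_i$ discards its input and outputs a uniform string.
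\item For $n>j$, the gate $\Learn_n$ uses these idealized encryptions. Equivalently, it discards the blocks above $j$ and outputs uniform strings in their place.
\item For $n>j$, the gate $\Gen_n$ measures $h$, decrypts only $x_\ell,\dots,x_j$, and outputs $\Gamma_\ell\circ\dots\circ\Gamma_{j-1}(\rho_{x_j,j})$.
\end{itemize}
All other gates, including all $\cU_i$ gates, are unchanged.
\end{definition}

This is well defined, since a gate $\Learn_n$ or $\Gen_n$ in $\Phi$ has $n^5\le M_j$ and hence $\ell(n)\le j$. Apart from the $\cU_i$ gates with $i>j$, every gate of $\Phi^{[j]}$ depends only on $\omega_{\le j}$.

\begin{definition}[Tests]
A random operator is \emph{$L$-Lipschitz above $j$} if it is a function of $\omega_{\le j}$ and of finitely many $U_{i,k}$ with $i>j$, and for fixed $\omega_{\le j}$ it is $L$-Lipschitz in operator norm with respect to $\max_{i,k}\|U_{i,k}-U'_{i,k}\|$. A \emph{$(j,r)$-test} is a Hermitian operator of norm at most one, on at most $r$ qubits, that is $r$-Lipschitz above $j$.
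\end{definition}

For $\cO_1$, a $(j,r)$-test is simply a function of $\omega_{\le j}$. We record three facts.

First, a $(j,r)$-test is also a $(j+1,r)$-test.

Second, pulling a $(j,r)$-test back through idealized gates of total cost at most $N$ gives a $(j,r+2N)$-test. Indeed, a gate changes the number of qubits by at most its cost. A $\cU_i$ gate adds at most $2$ to the Lipschitz constant, and the other gates add nothing.

Third, the Hilbert--Schmidt metric dominates the operator norm. So if a real random variable $f$ is $4M_j$-Lipschitz above $j$, then Theorem~\ref{thm:haar} gives
\begin{equation}\label{eq:lip}
\|f-\E_jf\|_{(j)}\le O\big(M_j2^{-j/4}\big)\le\gamma_j/2.
\end{equation}

\begin{prop}[Simulation]\label{prop:sim}
Let $\Phi$ be a circuit of size $N$, which may also contain arbitrary fixed unitaries at cost one. Let $T$ be a $(j,r)$-test on its output and a reference register. If $r+4N\le M_j$, then
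\[
\big\|\Phi^\dagger(T)-(\Phi^{[j]})^\dagger(T)\big\|_{(j)}\le N\gamma_j.
\]
\end{prop}

We prove this by induction on $N$, for all $j$ simultaneously. Let $\mathsf S(n)$ denote the statement for circuits of size at most $n$. We first derive two lemmas from $\mathsf S(n)$.

\begin{lemma}[One level]\label{lem:step}
Assume $\mathsf S(n)$. Let $x\in\{0,1\}^{n^2}$ and $\ell\le j\le n$.
\begin{enumerate}
\item[(a)] Let $S$ be a Hermitian operator on $n$ qubits with $\|S\|\le1$ that depends only on $\omega_{\le j}$. Then, for $j\le i\le n$,
\[
\big\|\tr\big(S(\rho_{x,i}-\rho_{x,j})\big)\big\|_{(j)}\le4n\gamma_j.
\]
\item[(b)] Suppose $j<n$, and let $\chi$ be the indicator that $x$ is admissible at level $j+1$. For every $(j,r)$-test $T$ with $r+4n\le M_j$,
\[
\big\|\chi\,T[\rho_{x,j+1}-\rho_{x,j}]\big\|_{(j)}\le3n^2\gamma_j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_j$, and let $\rho_x^{[j]}$ be the padded output of the idealization of $x$.

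\emph{Part (a).} The operator $S$ is a $(j,n)$-test, and $5n\le M_j$ by~\eqref{eq:params}. Put $f=\tr(S\rho_x^{[j]})$. By $\mathsf S(n)$ and~\eqref{eq:lip},
\[
\|\tr(S\rho_x)-\E_jf\|_{(j)}\le n\gamma+\gamma/2\le2n\gamma.
\]
Apply $\E_i$ and $\E_j$ to the variable on the left, and subtract the results.

\emph{Part (b) for $\cO_1$.} By $\mathsf S(n)$, we have $\|T[\rho_x]-T[\rho_x^{[j]}]\|_{(j)}\le n\gamma$. Both $T$ and $\rho_x^{[j]}$ depend only on $\omega_{\le j}$. Applying $\E_{j+1}$ and $\E_j$ and subtracting gives the bound $2n\gamma$.

\emph{Part (b) for $\cO_2$.} Fix a $\gamma$-net $Z$, in trace norm, of the elementary $n$-qubit states. Discretizing the $n$ gates gives $\log|Z|=O(n\log(n/\gamma))=O(nj)$. Let $m=\lceil100r/\gamma^2\rceil$. Since $r,n\le M_j$,
\begin{equation}\label{eq:count}
\log|Z^m|=O\big(j\,2^{0.22j}\big)\le p_j.
\end{equation}
For $z=(z_1,\dots,z_m)\in Z^m$, define
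\[
\Delta=\rho_{x,j+1}-\rho_{x,j},\qquad
\Delta_z=\frac1m\sum_{s=1}^mz_s-\rho_{x,j}.
\]
Note that $\Delta_z$ depends only on $\omega_{\le j}$.

Let $\omega'$ agree with $\omega$ up to level $j$ and be independently resampled above it. Let $T'$ be the test evaluated at $\omega'$. Choose a unit vector $b_z$, as a function of $\omega'$, such that $|\langle b_z|T'[\Delta_z]|b_z\rangle|=\|T'[\Delta_z]\|$. Put
\[
S_z=(I\otimes\langle b_z|)\,T'\,(I\otimes|b_z\rangle),\qquad
Y_z=\big|\,\|T[\Delta_z]\|-\|T'[\Delta_z]\|\,\big|.
\]
The variable $\|T[\Delta_z]\|$ is $2r$-Lipschitz above $j$, so~\eqref{eq:lip} applies to it. For each fixed value of $\omega'_{>j}$, the operator $S_z$ depends only on $\omega_{\le j}$, so part (a) applies to it. On the joint probability space of $(\omega,\omega')$, we therefore have
\begin{equation}\label{eq:two}
\|Y_z\|_{(j)}\le\gamma,\qquad\|\tr(S_z\Delta)\|_{(j)}\le4n\gamma.
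\end{equation}

Now fix $(\omega,\omega')$ with $\chi=1$. Some mixture $\tau$ of states in $Z$ satisfies $\|\rho_{x,j+1}-\tau\|_1\le(n^2+1)\gamma$. Draw $z_1,\dots,z_m$ independently from this mixture. By Theorem~\ref{thm:hoeffding}, the probability that $\|T[\frac1m\sum_sz_s-\tau]\|>\gamma$ is at most $2^{r+1}e^{-m\gamma^2/32}<1/2$. The same holds for $T'$. Hence some $z\in Z^m$ satisfies
\[
\|T[\Delta-\Delta_z]\|\le\kappa
\quad\text{and}\quad
\|T'[\Delta-\Delta_z]\|\le\kappa,
\qquad\text{where }\kappa=(n^2+2)\gamma.
\]
For this $z$,
\[
\|T[\Delta]\|\le\kappa+Y_z+|\langle b_z|T'[\Delta_z]|b_z\rangle|
\le2\kappa+Y_z+|\tr(S_z\Delta)|.
\]
Thus $\chi\|T[\Delta]\|\le2\kappa+\max_zY_z+\max_z|\tr(S_z\Delta)|$ holds pointwise. By~\eqref{eq:max}, \eqref{eq:count} and~\eqref{eq:two}, the norm of the right side is at most $(2n^2+8n+6)\gamma\le3n^2\gamma$.
\end{proof}

The next lemma says that $\sigma_j$ hides the choices $x_{j+1},\dots,x_n$. It is here that the exactness of~\eqref{eq:exact} matters.

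\begin{lemma}[All higher levels]\label{lem:chain}
Assume $\mathsf S(n)$. For every fixed $\vec x$, every $\ell\le j\le n$, and every $(j,r)$-test $T$ with $r+4n\le M_j$,
\[
\big\|T[\sigma_j-\rho_{x_j,j}]\big\|_{(j)}\le3n^2(n-j)\gamma_j.
\]
\end{lemma}

\begin{proof}
We use downward induction on $j$. For $j=n$, the difference is zero. For $j<n$, let $\chi$ be the indicator that $x_{j+1}$ is admissible at level $j+1$. By~\eqref{eq:exact} and the definition of $\Gamma_j$,
\[
\sigma_j-\rho_{x_j,j}=\chi\,\Lambda_j(\sigma_{j+1}-\rho_{x_{j+1},j}).
\]
The operator $\tilde T=\Lambda_j^\dagger(T)$ is again a $(j,r)$-test, and
\[
T[\sigma_j-\rho_{x_j,j}]
=\chi\,\tilde T[\sigma_{j+1}-\rho_{x_{j+1},j+1}]
+\chi\,\tilde T[\rho_{x_{j+1},j+1}-\rho_{x_{j+1},j}].
\]
Since $\tilde T$ is also a $(j+1,r)$-test, the induction hypothesis bounds the first term by $3n^2(n-j-1)\gamma_{j+1}$. Lemma~\ref{lem:step}(b) bounds the second by $3n^2\gamma_j$.
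\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
The case $N=0$ is trivial. Assume $\mathsf S(N-1)$ and write $\Phi=g_q\circ\dots\circ g_1$. Replacing the gates from last to first gives
\[
\Phi^\dagger(T)-(\Phi^{[j]})^\dagger(T)
=\sum_{s=1}^qg_1^\dagger\cdots g_{s-1}^\dagger\big(g_s-g_s^{[j]}\big)^\dagger(T_s),
\]
where $T_s=(g_{s+1}^{[j]})^\dagger\cdots(g_q^{[j]})^\dagger(T)$. Each $T_s$ is a $(j,r+2N)$-test, and $g_1^\dagger\cdots g_{s-1}^\dagger$ is a contraction for every $\omega$. It therefore suffices to show that
\[
\big\|(g-g^{[j]})^\dagger(W)\big\|_{(j)}\le\mathrm{cost}(g)\,\gamma_j
\]
for each gate $g$ of $\Phi$ and each $(j,r+2N)$-test $W$. Only three kinds of gate are changed by idealization.

\emph{The gate $\Enc_i$ with $i>j$.} Let $W_{y,v}=\langle y,v|W|y,v\rangle$, an operator on the reference register. Then
\[
(g-g^{[j]})^\dagger(W)=\sum_{b}(-1)^b|b\rangle\langle b|\otimes
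2^{-i}\sum_y(-1)^{H_i(y)}\,\frac{W_{y,0}-W_{y,1}}2.
\]
The test $W$ does not depend on $H_i$. Conditioning on everything else, Theorem~\ref{thm:hoeffding} bounds the norm by $O(\sqrt{(p_j+M_j)/2^j})\le\gamma_j$.

\emph{The gate $\Learn_n$ with $n>j$.} This gate is a measurement followed by at most $n^3$ encryptions. Its idealization is the same measurement followed by the idealized encryptions. Telescope over the encryptions as above. Pulling a test back through an idealized encryption increases neither its number of qubits nor its Lipschitz constant, so each term is at most $\gamma_j$ by the previous case. The adjoint of the measurement is a contraction, so the total is at most $n^3\gamma_j$.

\emph{The gate $\Gen_n$ with $n>j$.} For fixed $\vec x$, the operator $W_{\vec x}=(\Gamma_\ell\circ\dots\circ\Gamma_{j-1})^\dagger(W)$ is a $(j,r+2N)$-test. The difference $(g-g^{[j]})^\dagger(W)$ is block diagonal in the input $h$. The block of $h$ is $W_{\vec x}[\sigma_j-\rho_{x_j,j}]$, where $\vec x$ is the decryption of $h$. Hence, pointwise,
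\[
\big\|(g-g^{[j]})^\dagger(W)\big\|\le\max_{\vec x}\big\|W_{\vec x}[\sigma_j-\rho_{x_j,j}]\big\|.
\]
Since $n^c\le N$, the statement $\mathsf S(n)$ is available, and $(r+2N)+4n\le r+4N\le M_j$. There are at most $2^{n^3}\le2^{p_j}$ tuples $\vec x$. Lemma~\ref{lem:chain} and~\eqref{eq:max} now give the bound $6n^3\gamma_j\le n^c\gamma_j$.
\end{proof}

In particular, Lemmas~\ref{lem:step} and~\ref{lem:chain} hold unconditionally.

\section{AHL and Cryptography Survive}\label{sec:hard}

In this section, we prove the first item of each theorem.

\begin{prop}[AHL, IV-OWSGs, one-way puzzles and EFI pairs]\label{prop:ahl}
For almost every $\omega$, item 1 of Theorem~\ref{thm:all} holds relative to either oracle.
\end{prop}

\begin{proof}
Let $j=20\lambda$ and $N=2^{\lambda/10}$, so that $1+4N\le M_j$ for large $\lambda$. Consider all circuits of size at most $N$ with one output qubit. There are at most $2^{N^2}$ of them. Apply Proposition~\ref{prop:sim} with $T=|1\rangle\langle1|$, followed by~\eqref{eq:markov} and a union bound. Except with probability $2^{N^2-p_j}$, idealization changes the acceptance probability of every such circuit by at most $2N\gamma_j\le2^{-\lambda}$.

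This is a bound in operator norm, so it holds for all input states at once, including advice that depends on $\omega$. By the Borel--Cantelli lemma, for almost every $\omega$ it holds for all large $\lambda$.

For uniform $k\in\{0,1\}^\lambda$, define the diagonal state
\[
\xi_k=\Enc_{j+1}(k_1)\otimes\dots\otimes\Enc_{j+1}(k_\lambda).
\]
Distinct labels give orthogonal states, so a proper learner with error $\epsilon<1$ must output $k$ itself. Consider the circuit that samples $k$, prepares the copies, runs the adversary on them and on its advice, and compares the answer with $k$. It has polynomial size. In its idealization the copies are uniform strings, so it accepts with probability at most $2^{-\lambda}$. The real success probability is therefore at most $2^{1-\lambda}$.

An unbounded verifier can recover $H_{j+1}$, except with negligible probability, from $2^{O(\lambda)}$ calls to $\Enc_{j+1}$. It can then decrypt $\xi_k$ and compare the result with a proposed key. This makes $\{\xi_k\}$ an IV-OWSG, and makes a sample from $\xi_k$ a one-way puzzle with key $k$. Finally, $\Enc_{j+1}(0)$ and $\Enc_{j+1}(1)$ are orthogonal and have the same idealization. They form an EFI pair, with distinguishing advantage at most $2^{1-\lambda}$.
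\end{proof}

\begin{prop}[PRUs]\label{prop:pru}
For almost every $\omega$, the family $\{U_{\lambda,k}\}_{k\in\{0,1\}^\lambda}$ is a PRU relative to $\cO_2$, secure against adversaries with classical advice.
\end{prop}

\begin{proof}
Let $j=\lambda-1$, and fix a distinguisher of size at most $2^{\lambda/200}$. Let $A(\omega)$ be its acceptance probability with challenge $U_{\lambda,k}$ for uniform $k$, minus its acceptance probability with an independent Haar random challenge $V$. Let $A^{[j]}$ be the same quantity after idealization.

For large $\lambda$ and fixed $k$ or $V$, the experiment is a circuit of size at most $N=M_j/5$. Averaging Proposition~\ref{prop:sim} over $k$ and $V$, and then using~\eqref{eq:lip}, gives
\[
\|A-A^{[j]}\|_{(j)}\le2N\gamma_j,\qquad
\|A^{[j]}-\E_jA^{[j]}\|_{(j)}\le\gamma_j.
\]

We bound $\E_jA^{[j]}$ as in~\cite{Kre}. In the idealized distinguisher, the only oracle gates that depend on the unitaries $U_{\lambda,k}$ are the $\cU_\lambda$ gates. On average over these unitaries, the first experiment is obtained from the second by choosing $k$ uniformly and replacing $U_{\lambda,k}$ with $V$ inside $\cU_\lambda$. Purify all the other gates. Let $w_s(k)$ be the squared amplitude on key $k$ in the $s$-th call to $\cU_\lambda$ during the second experiment. By the hybrid argument of~\cite{BBBV}, the replacement moves the final state vector by at most $2\sum_s\sqrt{w_s(k)}$. The average of this over $k$ is at most $2N2^{-\lambda/2}$.

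Altogether, $\|A\|_{(j)}\le5N\gamma_j=2^{-0.09j}$. There are at most $2^{2^{\lambda/100}}$ distinguishers of the stated size. By~\eqref{eq:markov}, a union bound and Borel--Cantelli, almost surely all of them have advantage at most $2^{1-0.09j}$ for all large $\lambda$. Classical advice can be hardwired into the circuit.
\end{proof}

\section{Improper Learning Is Easy}\label{sec:easy}

It remains to show that, on honest inputs, the corrections barely move the hypothesis.

\begin{prop}[Correctness of the learner]\label{prop:learn}
For almost every $\omega$, the following holds for all large $n$. Let $x\in\{0,1\}^{n^2}$, and in the case of $\cO_2$ assume that $\rho_x\in\cK_n$. Given copies of $\rho_x$, the gate $\Learn_n$ outputs, with probability at least $1-2^{-n}$, a string $h$ such that
\[
\dtr\big(\Gen_n(h),\rho_x\big)\le1/n.
\]
\end{prop}

\begin{proof}
Let $\theta=n^{-10}$. We first show that, except with probability $2^{O(n^3)-n^{100}}$ over $\omega$, the following three statements hold.
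\begin{enumerate}
\item[(i)] $|\tr(P(\rho_{x,i}-\rho_{x,j}))|\le\theta$ for all $x$, all $\ell\le j\le i\le n$, and all $P\in\cP_j$.
\item[(ii)] $|\operatorname{Re}\tr(G_j(\sigma_{j+1}-\rho_{x_{j+1},j}))|\le\theta$ for all $\vec x$ and all $\ell\le j<n$.
\item[(iii)] Every $x$ with $\rho_x\in\cK_n$ is admissible at every level.
\end{enumerate}
Each follows from a moment bound, together with~\eqref{eq:markov}, \eqref{eq:params} and a union bound over $2^{O(n^3)}$ events.

For (i), use Lemma~\ref{lem:step}(a) and $8n\gamma_j\le\theta$.

For (ii), take the test $(G_j+G_j^\dagger)/2$ and insert the intermediate state $\rho_{x_{j+1},j+1}$. Lemma~\ref{lem:chain} at level $j+1$ and Lemma~\ref{lem:step}(a) bound the norm $\|\cdot\|_{(j)}$ by $(3n^3+4n)\gamma_j\le\theta/2$.

Statement (iii) concerns only $\cO_2$. Since $\cK_n$ is compact and convex, the minimax theorem gives
\[
\min_{\tau\in\cK_n}\|\rho_{x,j}-\tau\|_1
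=\max_{S=S^\dagger,\ \|S\|\le1}\ \min_{\tau\in\cK_n}\tr\big(S(\rho_{x,j}-\tau)\big).
\]
Choose a maximizer $S$ as a function of $\omega_{\le j}$. If $\rho_x\in\cK_n$, the right side is at most $\tr(S(\rho_{x,j}-\rho_x))$. By Lemma~\ref{lem:step}(a), this is at most $8n\gamma_j\le n^2\gamma_j$, except with probability $2^{-p_j}$.

By Borel--Cantelli, almost every $\omega$ satisfies (i)--(iii) for all large $n$. Fix such $\omega$ and $n$, and fix $x$ as in the statement. With probability at least $1-n2^{-2n}\ge1-2^{-n}$, every estimate made by $\Learn_n$ is within $\theta$ of $\tr(P\rho_x)$. Assume that this happens.

By (i) with $i=n$, the estimates at level $j$ are within $2\theta$ of $\tr(P\rho_{x,j})$. We make precise the range of the minimization in $\Learn_n$: it is over the strings admissible at level $j$. This set depends only on $\omega_{\le j}$, as Section~\ref{sec:sim} requires, and it always contains the empty circuit. By (iii) it also contains $x$. Hence $x_j$ is admissible at level $j$, and the estimates are within $2\theta$ of $\tr(P\rho_{x_j,j})$ as well. Taking the projector indexed by $(x_j,x)$ gives
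\begin{equation}\label{eq:close}
\dtr(\rho_{x_j,j},\rho_{x,j})\le4\theta.
\end{equation}

Now let $j<n$, and let $P\in\cP_j$ be the projector indexed by $(x_{j+1},x)$. Using (i) twice, and then~\eqref{eq:close} at level $j+1$,
\[
\dtr(\rho_{x_{j+1},j},\rho_{x,j})
=\tr\big(P(\rho_{x_{j+1},j}-\rho_{x,j})\big)
\le\tr\big(P(\rho_{x_{j+1},j+1}-\rho_{x,j+1})\big)+2\theta\le6\theta.
\]
Thus $\dtr(\rho_{x_{j+1},j},\rho_{x_j,j})\le10\theta$. Lemma~\ref{lem:correct} and (ii) then give $\operatorname{Re}\tr(G_j\sigma_{j+1})\ge1-11\theta$. Since $x_{j+1}$ is admissible, $\sigma_j=\Lambda_j(\sigma_{j+1})$, and the last part of Lemma~\ref{lem:correct} gives
\[
\dtr(\sigma_j,\sigma_{j+1})\le\sqrt{22\theta}\le5n^{-5}.
\]
Summing over $j$ and using~\eqref{eq:close} at level $n$, we obtain
\[
\dtr(\sigma_\ell,\rho_x)\le5n^{-4}+4\theta\le1/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:pru}]
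Fix $\omega$ satisfying Propositions~\ref{prop:ahl} and~\ref{prop:learn}, and, for $\cO_2$, also Proposition~\ref{prop:pru}. This gives the first item of each theorem.

For the second item, take a class and an accuracy $1/q(\lambda)$. Choose a polynomial $n(\lambda)\ge\max(\lambda,q(\lambda))$ that bounds the size of the generating circuit with any label hardwired. For $\cO_2$, also take $n$ to be at least the polynomial in Definition~\ref{def:simple}. Every state in the class, once padded, is then a state $\rho_x$ covered by Proposition~\ref{prop:learn}.

The learner pads its copies and calls $\Learn_n$ once to obtain $h$. It outputs the circuit that prepares $h$, applies $\Gen_n$, and discards the padding. The learner is uniform and runs in polynomial time. With probability at least $1-2^{-\lambda}$, the output of its circuit is within trace distance $1/q(\lambda)$ of the target.
\end{proof}

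\end{document}
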